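# A Sum and a Product: Short Proofs for Matchings in Lopsided Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charles, Chickering, Devanur, Jain and Sanghi gave a streaming algorithm that samples the large side of a bipartite graph. With high probability, it distinguishes graphs in which all demands on the small side can be met from graphs in which a $1-\epsilon$ fraction of each demand cannot be met, even fractionally. We give a short proof of this theorem, with the same time and space bounds and slightly fewer samples. The algorithm keeps one weight for each vertex of the small side. The sum of the weights bounds one kind of error, and a product of their reciprocals bounds the other. The proof uses only Hall's theorem, Markov's inequality and $1+x\le e^x$. We also give an elementary proof of the companion theorem on representing a matching, with running time polynomial in the size of the small side and the bit length of the oracle's answers.

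**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Discrete Mathematics]

**General Terms:** Algorithms, Theory

**Keywords:** Bipartite Matching, Sampling, Multiplicative Weights, Display Advertising

## 1. INTRODUCTION

A publisher of display ads promises each advertiser a certain number of page views, or *impressions*, from an audience that the advertiser chooses. The publisher must decide whether these promises can all be kept, and then how to keep them. There are far too many impressions to list.

The model of Charles et al. [2] is a bipartite graph $G=(A,I,E)$ with $n=|A|\ge2$ advertisers and a much larger set $I$ of impressions. Every impression has at least one neighbor. Advertiser $a$ has an integer *size* $B_a$ with $1\le B_a\le |I|$. We write $\Gamma$ for neighborhoods, and $y(S)=\sum_{a\in S}y_a$ for a vector $y$ and a set $S\subseteq A$. A *complete fractional matching* with sizes $b$ consists of numbers $x_{ai}\ge0$ on the edges such that

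- $\sum_a x_{ai}=1$ for every $i\in I$, and
- $\sum_i x_{ai}\ge b_a$ for every $a\in A$.

We use Hall's theorem in its supply and demand form [6, 9]: *for real $b\ge0$, such a matching exists if and only if $|\Gamma(S)|\ge b(S)$ for all $S\subseteq A$, and it can be taken integral when $b$ is integral.*

In the *Gap-Existence problem* we know $|I|$ and the sizes. We may draw independent uniform samples $i\in I$, and we see only $\Gamma(i)$. The task is to tell two cases apart.

**YES** The sizes $B_a$ admit a complete matching.

**NO** The sizes $(1-\epsilon)B_a$ admit no complete fractional matching.

By Hall's theorem, NO means that $|\Gamma(S)|<(1-\epsilon)B(S)$ for some $S$. This is also how the NO case is used in [2].[^1]

[^1]: One could instead define NO by integral matchings, which rounds the reduced sizes up. If $\epsilon B_a\ge2$ for all $a$, that version reduces to the present one with gap $\epsilon/2$.

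In the *representation problem* an oracle returns $|\Gamma(S)|$ for any $S\subseteq A$, and we want a short description of a complete fractional matching.

Our main purpose is a simple proof of the following theorem. As in [2], its bounds count operations on real numbers, including exponentials and logarithms, and the real numbers stored.

**THEOREM 1.** *For $0<\epsilon,\delta<1$, the Gap-Existence problem with gap $\epsilon$ can be solved with error probability at most $\delta$, in space $O(n)$ and time*
$$O\left(\frac{n\log(n/\delta)}{\epsilon^2}\cdot\frac{|I|}{\min_a B_a}\right).$$

For constant or inverse polynomial $\delta$, this is Theorem 1 of [2]. We also recover its more specific form, Theorem 3 of [2]. Sections 2 and 3 contain the whole proof. Section 4 is independent of them and proves the companion result.

**THEOREM 2.** *If a complete matching exists, then some complete fractional matching $x$ has a description of size $O(n^2)$. The description can be found with the oracle in time polynomial in $n$ and $\log|I|$. From the description and $\Gamma(i)$, all the values $x_{ai}$ for an impression $i$ can be computed in time $O(n^2)$.*

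Theorem 2 of [2] states the construction time as polynomial in $n$. Its proof runs the ellipsoid method, whose running time also depends on the bit length $\log|I|$ of the data. We make this dependence explicit and do not claim a strongly polynomial bound.

### Related work

Motwani, Panigrahy and Xu [13] analyzed the case of equal sizes by a coupling. For general sizes, Charles et al. [2] compare their algorithm, through a chain of hybrids, with a hypothetical algorithm that knows a matching. They prove a monotonicity property of an optimized Chernoff estimator, and then fit targets between a lower and an upper Chernoff tail.

The simplest later treatments that we know come from more general settings. Devanur, Jain, Sivan and Wilkens [4] handle mixed packing and covering, again through a hypothetical algorithm and a potential built from its Chernoff analysis. Agrawal and Devanur [1] and Gupta and Molinaro [8] analyze such allocation rules by combining regret bounds with concentration inequalities. To turn an allocation guarantee of either kind into a test, one also needs a tail bound for the NO case and a threshold that separates the two estimates.

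Exponential weights are not our idea. The sum in Lemma 4 is the usual covering potential of Young [15], and is essentially the potential of [2, 4] with a fixed exponent. Lemma 5 uses the exponential moment method that underlies Chernoff bounds. Our contribution is to run both halves of the analysis directly on the algorithm's own weights, scaled so that each potential is at least 1 whenever the corresponding error occurs. Each half then reduces to a one-step inequality. No comparison algorithm, hybrid argument, regret bound, Chernoff bound or second-order expansion is needed.

For Theorem 2 we keep the representation of [2], a mixture of priority orders, whose load vectors are the greedy vectors of Edmonds [5]. Schrijver [14] and Iwata, Fleischer and Fujishige [10] gave more elaborate combinatorial algorithms that solve the underlying submodular minimization problem in strongly polynomial time. The closest work is that of Iwata and Orlin [11], from which we take the quadratic potential and the idea of cutting at a gap. Moving a set to the front of every order is used in [3, 7, 12] to deduce constraints on minimizers. We use that move as a descent step, which lets us do without distance labels and flows. We have not found this use in the literature. The final rounding is a textbook argument.

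## 2. EXISTENCE PROBLEM: ALGORITHM

Each advertiser has a weight that measures how far it is behind schedule. The weight grows at a rate proportional to the advertiser's size, and shrinks when the advertiser receives an impression. Put
$$\eta=\frac\epsilon2,\qquad p_a=\frac{B_a}{|I|},\qquad m=\left\lceil\frac{\ln(n/\delta^2)}{\eta^2\min_a p_a}\right\rceil .$$

**HEAVIEST-NEIGHBOR algorithm**

- Set $w_a:=\delta/n$ for every $a\in A$.
- Repeat $m$ times:
  - *Grow.* Multiply every $w_a$ by $e^{\eta p_a}$.
  - *Assign.* Sample $i\in I$, give it to a neighbor of largest weight, and multiply that weight by $1-\eta$.
- Output YES if every $w_a\le1$, and NO otherwise.

The algorithm takes time $O(nm)$ and space $O(n)$, so Theorem 1 follows from the next statement.

**THEOREM 3.** *For $0<\epsilon,\delta<1$, HEAVIEST-NEIGHBOR errs with probability at most $\delta$ on every YES instance and on every NO instance.*

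## 3. EXISTENCE PROBLEM: ANALYSIS

Within a round, let $w$ be the weights at the start, $\hat w$ the weights after growth, and $w'$ the weights at the end. The sample $i$ is independent of $w$.

### The sum

**LEMMA 4.** *On a YES instance, the algorithm outputs NO with probability at most $\delta$.*

PROOF. Let $W=\sum_a w_a$, and let $x$ be a complete matching. A maximum is at least any weighted average, so
$$\mathbf E_i\Big[\max_{a\in\Gamma(i)}\hat w_a\Big]\ \ge\ \frac1{|I|}\sum_i\sum_{a\in\Gamma(i)} x_{ai}\hat w_a\ \ge\ \sum_a p_a\hat w_a .$$
The assignment removes $\eta$ times this maximum from the total weight. Hence
$$\mathbf E[W'\mid w]\ \le\ \sum_a(1-\eta p_a)\,\hat w_a\ \le\ \sum_a e^{-\eta p_a}\,\hat w_a\ =\ W .$$
Initially $W=\delta$, so $\mathbf E[W]\le\delta$ at the end. The output NO implies $W>1$, and Markov's inequality gives the claim. □

### The product

**LEMMA 5.** *On a NO instance, the algorithm outputs YES with probability at most $\delta$.*

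PROOF. Hall's theorem gives a set $S$, necessarily nonempty, with
$$\Pr[i\in\Gamma(S)]\ <\ (1-\epsilon)\,p(S)\ \le\ (1-\eta)^2p(S).$$
Let $P=\prod_{a\in S}1/w_a$. Growth multiplies $P$ by $e^{-\eta p(S)}$. The assignment either leaves $P$ unchanged or multiplies it by $1+\frac{\eta}{1-\eta}$, and the latter requires $i\in\Gamma(S)$. Hence
$$\mathbf E[P'\mid w]\ \le\ e^{-\eta p(S)}\big(1+\eta(1-\eta)p(S)\big)P\ \le\ e^{-\eta^2p(S)}P .$$
By the choice of $m$, at the end we have
$$\mathbf E[P]\ \le\ \prod_{a\in S}\Big(\frac n\delta\,e^{-\eta^2p_am}\Big)\ \le\ \delta^{|S|}\ \le\ \delta .$$
The output YES implies $P\ge1$, and Markov's inequality gives the claim. □

This proves Theorem 3, and with it Theorem 1.

### Relation to WATER-LEVEL algorithms

Theorem 3 of [2] asserts that the test can be taken to have a particular form, called WATER-LEVEL. Such an algorithm keeps real targets $k_a$ and lowers $k_a$ by one whenever $a$ is served. It serves the neighbor that minimizes the resulting value of a potential $f(\mathbf k,r)$, where $r$ is the number of samples left. It accepts if $\mathbf k\le\mathbf 0$ at the end.

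Our algorithm has this form. Define $k_a$ and $f$ by
$$w_a=(1-\eta)^{-k_a}e^{-\eta p_ar},\qquad f(\mathbf k,r)=\sum_a(1-\eta)^{-k_a}e^{-\eta p_ar}.$$
Growth lowers $r$ by one, and assignment to $a$ lowers $k_a$ by one. Serving a heaviest neighbor minimizes $f$. At $r=0$, the condition $w_a\le1$ says that $k_a\le0$. So Theorem 3 of [2] follows as well. Our sample size $m$ is smaller than the $8\ln(2n/\delta)/(\epsilon^2\min_a p_a)$ used there.

## 4. REPRESENTATION PROBLEM

Write $N=|I|$. We assume that a complete matching exists, so $|\Gamma(S)|\ge B(S)$ for all $S$.

A permutation $\pi$ of $A$ defines a matching that gives each impression to its first neighbor in $\pi$. If $T$ is the set of predecessors of $a$, then $a$ receives
$$v^\pi_a=|\Gamma(T\cup\{a\})|-|\Gamma(T)|$$
impressions. Thus $v^\pi$ costs $n$ oracle calls, and $v^\pi(A)=N$.

A *mixture* is a convex combination of these matchings, with coefficients $\beta_\pi$. Its *load* is $\ell=\sum_\pi\beta_\pi v^\pi$, and its *deficits* are $u_a=\max\{B_a-\ell_a,0\}$. We first make the deficits exponentially small (Section 4.1), and then make them zero (Section 4.2).

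### 4.1 Reducing the Deficits

Let $\pi^S$ be obtained from $\pi$ by moving $S$ to the front, keeping the order within $S$ and within $A\setminus S$. Members of $S$ can only lose predecessors, and the other advertisers can only gain them. Therefore
$$v^{\pi^S}_a\ge v^\pi_a\ \ (a\in S),\qquad v^{\pi^S}_a\le v^\pi_a\ \ (a\notin S),\qquad v^{\pi^S}(S)=|\Gamma(S)|.\tag{1}$$

Consider the uniform mixture of a list $\pi_1,\dots,\pi_K$, with repetitions allowed. Put $\Delta=\max_a u_a$ and $\Phi=\sum_a u_a^2$.

**LEMMA 6.** *If $\Delta\ge3nN/K$, then for some $S$ and $j$, replacing $\pi_1,\dots,\pi_j$ by $\pi_1^S,\dots,\pi_j^S$ multiplies $\Phi$ by at most $1-\frac4{9n^3}$.*

PROOF. Since $\ell(A)=N\ge B(A)$, some deficit is zero. So two consecutive deficits in sorted order differ by at least $g=\Delta/n$. Let $S$ be the set of advertisers above this gap. Their deficits are positive and include $\Delta$, so
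$$|\Gamma(S)|-\ell(S)\ \ge\ B(S)-\ell(S)\ \ge\ \Delta .$$

Replace the permutations one at a time, and let $\tau$ be the total increase in $\ell(S)$. By (1), $\tau$ rises from $0$ to at least $\Delta$ in steps of at most $N/K\le g/3$. Stop as soon as $\tau\ge g/3$. Then $\tau\le2g/3$.

Let $d$ be the change in $\ell$. By (1), its entries on $S$ are nonnegative with sum $\tau$, and its other entries are nonpositive with sum $-\tau$. Hence $u\cdot d\ge g\tau$ and $\sum_a d_a^2\le2\tau^2$. The new deficit of $a$ is at most $|u_a-d_a|$, so the new value of $\Phi$ is at most
$$\sum_a(u_a-d_a)^2\ \le\ \Phi-2\tau(g-\tau)\ \le\ \Phi-\tfrac49g^2 .$$
Finally, $\Phi\le n\Delta^2=n^3g^2$. □

### 4.2 Rounding to a Complete Matching

Put $D=(N+1)^{n+1}$.

**LEMMA 7.** *Given a mixture with rational coefficients and $u(A)<1/D$, one can find in polynomial time a mixture of at most $n+1$ of its permutations with no deficit.*

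PROOF. The coefficients, deficits and surpluses of the mixture solve the system
$$\sum_\pi\beta_\pi v^\pi+u-s=B,\qquad\sum_\pi\beta_\pi=1,\qquad\beta,u,s\ge0 .$$
This system has $n+1$ equations and integer data. Each column has $\ell_1$-norm at most $N+1$, so each minor has absolute value at most $D$.

While the columns of the positive variables are linearly dependent, take a dependence among them. Choose its sign so that it has a negative entry and does not increase $u(A)$. This is possible because a direction that decreases $u(A)$ has a negative entry. Move in this direction until some variable becomes zero.

Each move reduces the number of positive variables. The entries of the dependence can be taken to be signed minors, so a move multiplies the common denominator by at most $D$. All variables stay between $0$ and $N+1$. The process therefore takes polynomial time.

At the end the positive variables have independent columns, so there are at most $n+1$ of them. By Cramer's rule, each is at least $1/D$. Since $u(A)<1/D$ still holds, $u=0$. □

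PROOF OF THEOREM 2. Start with $K=3n^2ND$ copies of any permutation, and apply Lemma 6 while $\Delta\ge1/(nD)$. Initially $\Phi\le B(A)^2\le N^2$, and $\Phi\ge(nD)^{-2}$ before every step. So there are $O(n^3\log(nND))=O(n^4\log N)$ steps.

Store the list as runs of equal permutations, with their lengths in binary. Within a run every replacement adds the same amount to $\tau$, so $j$ is found by scanning the runs and performing one division. A step splits at most one run, and all numbers have $O(n\log N)$ bits. The total time is therefore polynomial in $n$ and $\log N$.

On termination $u(A)<1/D$. Lemma 7 now gives a complete fractional matching described by at most $n+1$ permutations and their coefficients, which is a description of size $O(n^2)$. Given $\Gamma(i)$, start from zero values, find the first neighbor $a$ of $i$ in each permutation $\pi$, and add $\beta_\pi$ to $x_{ai}$. This takes time $O(n^2)$. □

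## 5. CONCLUDING REMARKS

The two potentials use different features of the algorithm. Lemma 4 uses the choice of a heaviest neighbor, and holds for any number of samples. Lemma 5 uses the number of samples, and holds for any choice of neighbor. We have not analyzed the rule proposed at the end of [2], which serves the neighbor with the largest ratio $k_a/B_a$.

For the representation problem, it would be interesting to know whether an equally simple variant of Lemma 6 finishes in a number of steps polynomial in $n$ alone.
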